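# From Colourings to Shapes: Short Proofs of Hardness and Corrected Soundness for SHACL Output Shape Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A SPARQL `CONSTRUCT` query turns one RDF graph into another, and its users would like to know which SHACL shapes every result satisfies. Seifer, Hernández, Lämmel and Staab formalize this question as the problem IsOutputShape. Their theorem states that the problem is NP-hard. We prove the theorem in full by a direct many-one reduction from 3-colourability, with no input shapes, a fixed template, a fixed output shape and one five-node test graph. We also examine the soundness of their inference algorithm. As printed, the algorithm is unsound, and we give two counterexamples. After correcting two families of axioms, we prove soundness for all queries in their conjunctive fragment, working directly with the matches of the query.

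## 1 Introduction

SHACL shapes tell a developer what an RDF graph looks like. A `CONSTRUCT` query may destroy some of these guarantees and create others. Seifer et al. [1] ask whether a given shape holds on the result of a given query for every valid input. They state that this problem is NP-hard [1, Theorem 1], and they approximate it by entailment from a set of description logic axioms.

Their hardness argument uses the machinery of this approximation. It starts from entailment between RDF graphs, passes through variable concepts, extended graphs and component maps, and asks about quadratically many shapes. The proposition it invokes leads from a component map to a valid inclusion. The converse, which a reduction also needs, is not argued.

In this paper, we prove the theorem from the semantics of queries alone. The query places a triangle next to the graph to be coloured. A colouring forces the shape on every output, and the shape on one fixed output yields a colouring. The only result we import is the NP-hardness of 3-colourability.

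The other central claim of [1] is that the approximation is sound. It cannot be proved as printed, because two families of axioms are too strong. We correct them and prove the corrected claim. The hardness proof is independent of this second part.

*Outline.* Section 2 fixes notation, and Section 3 states the problem. Section 4 gives the reduction and the main theorem. Section 5 treats the inference algorithm. Sections 6 and 7 discuss earlier work and limitations. All proofs are in Appendix A; the proof of the main theorem can be read directly after Section 4.

## 2 Foundations

We work in the setting of [1], with finite, sufficiently large sets of concept names $A,B$, role names $p,r$, individual names $a,b,c$ and variables $x,y,z$. The set of individual names is $\mathbf I$. A *term* is a variable or an individual name. A *role* $\rho$ is $p$ or $p^-$. Concepts, axioms and entailment are those of the description logic $\mathcal{ALCHOI}$ [2].

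### 2.1 Graphs and Shapes

An *atom* has the form $u{:}A$ or $(u,v){:}p$ for terms $u,v$. We use $(u,v){:}p^-$ as another spelling of $(v,u){:}p$. A *pattern* is a finite set of atoms, and a *graph* is a pattern without variables.

**Definition 1 (Validity).** The interpretation $\mathcal I_G$ of a graph $G$ has domain $\mathbf I$, interprets each individual name as itself, and makes exactly the atoms of $G$ true. The graph is *valid* for a set of axioms if $\mathcal I_G$ satisfies them.

In [1], validity is phrased as consistency with a knowledge base built from $G$. That knowledge base says that every element has exactly one name, and it lists the instances of each $A$, $\exists p.\{a\}$ and $\exists p^-.\{a\}$. Its only model up to isomorphism is therefore $\mathcal I_G$, so the two definitions agree.

**Definition 2 (Shape).** A *(Simple SHACL) shape* is an axiom $\psi\sqsubseteq\phi$ whose *target* $\psi$ has the form $A$ or $\exists\rho.\top$, and whose *constraint* $\phi$ has the form $B$, $\exists\rho.B$ or $\forall\rho.B$.

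### 2.2 Queries

**Definition 3 (Query).** A *query* $q=H\gets P$ consists of a pattern $P$ and a pattern $H$, the *template*, with $\operatorname{var}(H)\subseteq\operatorname{var}(P)$. A *match* in a graph $G$ is a map $\mu:\operatorname{var}(P)\to\mathbf I$ with $\mu(P)\subseteq G$. The *output* of $q$ on $G$ is the union of the graphs $\mu(H)$ over all matches $\mu$.

These are the Simple Conjunctive `CONSTRUCT` Queries of [1]. Throughout, maps on variables leave individual names fixed.

## 3 Formal Problem Statement

A shape is *relevant* for $q$ if, among the graphs using only concept and role names of the template, one satisfies the shape with a nonempty target and another violates it.

> **Problem IsOutputShape**
>
> **Input:** A finite set $\mathcal S_{\rm in}$ of shapes, a query $q$, and a shape $s$ relevant for $q$.
>
> **Question:** Is the output of $q$ valid for $s$ on every graph that is valid for $\mathcal S_{\rm in}$?

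## 4 Hardness of IsOutputShape

We use the following classical fact [3]. Given a finite, nonempty, loop-free undirected graph $F$, it is NP-complete to decide whether its vertices can be coloured with $1,2,3$ so that adjacent vertices receive different colours.

**Definition 4 (Colouring Query).** Regard the vertices of $F$ as variables. For a further variable $x$, let

$$\operatorname{cone}(F,x)=\{(u,v){:}p\mid u,v\text{ adjacent in }F\}\cup\{(x,v){:}r\mid v\text{ a vertex of }F\}.$$

Take new variables $y,z,y_1,y_2,y_3$, and let $K_3$ be the triangle on $y_1,y_2,y_3$. The *colouring query* of $F$ is

$$q_F\;=\;\{y{:}A,\ z{:}B\}\gets\operatorname{cone}(K_3,y)\cup\operatorname{cone}(F,z).$$

**Definition 5 (Test Graph).** On five individual names $0,\dots,4$, let

$$G^*=\{(i,j){:}p\mid i,j\in\{1,2,3\},\ i\ne j\}\cup\{(0,i){:}r\mid i\in\{1,2,3\}\}\cup\{(4,4){:}p,\ (4,4){:}r\}.$$

The loops at $4$ guarantee that $q_F$ has a match in $G^*$ whether or not $F$ is colourable.

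**Example 1.** Let $F$ be the complete graph on four vertices. In $G^*$, the variable $y$ can be matched to $0$ or $4$, but $z$ only to $4$. The output is $\{0{:}A,\ 4{:}A,\ 4{:}B\}$, which violates $A\sqsubseteq B$ at $0$.

**Theorem 1.** *IsOutputShape is NP-hard under polynomial-time many-one reductions. Specifically, for any $\mathbf I$ with at least five names, $(\emptyset,q_F,A\sqsubseteq B)$ is a positive instance if and only if $F$ is 3-colourable.*

Hardness thus holds even without input shapes, with a fixed template and shape, and with patterns that use two role names and no individual names.

## 5 Axiomatizations over Matches

The algorithm of [1] describes a run of $q=H\gets P$ with new names. The concept $V_x$ stands for the values of $x$. The names $\dot A,\dot p$ describe the matched part of the input, and $\ddot A,\ddot p$ describe the output. The algorithm builds a set of axioms and answers YES if they entail $\ddot s$, the shape $s$ with all concept and role names double-dotted. Otherwise it gives no answer.

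We first list the corrected axioms, grouped by the reason they hold. Section 5.3 compares them with the printed ones.

### 5.1 Axiomatizations by Projection

Put $C_x=V_x$ for a variable and $C_a=\{a\}$ for an individual name. For $x\in\operatorname{var}(P)$, let $N_x$ be the intersection of all $A$ with $x{:}A\in P$ and all $\exists\rho.C_u$ with $(x,u){:}\rho\in P$.

**Definition 6 (Projection Axioms).**

- **(P1)** $\dot A\equiv A\sqcap\bigsqcup_{u:A\in P}C_u$ for each $A$ in $P$, and $\ddot A\equiv\bigsqcup_{u:A\in H}C_u$ for each $A$ in $H$.
- **(P2)** $V_x\sqsubseteq N_x$ for each $x\in\operatorname{var}(P)$, and $\dot p\sqsubseteq p$ for each $p$ in $P$.
- **(P3)** $C_u\sqsubseteq\exists\dot\rho.C_v$ for each $(u,v){:}\rho\in P$. Further, for each role $\rho$ whose name occurs in $P$,
$$\exists\dot\rho.D\equiv\bigsqcup_{(u,v):\rho\in P}\bigl(C_u\sqcap\exists\dot\rho.(C_v\sqcap D)\bigr),$$
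where $D$ is $\top$ or $C_w$ for a term $w$ of $q$. The same axioms are included with $H,\ddot\rho$ in place of $P,\dot\rho$.
- **(P4)** For atoms $(x,y){:}p\in P$ and $(x,y){:}\rho\in H$: the axiom $\dot p\sqsubseteq\ddot\rho$ if the first is the only atom of $P$ with its role name, and the axiom $\ddot\rho\sqsubseteq\dot p$ if the second is the only atom of $H$ with its role name.

### 5.2 Axiomatizations by Exchange

The remaining axioms hold because part of a match can be replaced to give another match.

The *components* of $P$ are the classes of atoms connected through shared variables. The *multigraph* of $P$ has vertex set $\operatorname{var}(P)$ and one undirected edge for each role atom whose terms are both variables. Loops and pairs of parallel edges count as cycles.

**Definition 7 (Extension).** An *extension* of a pattern results from finitely many steps of the following kind. Choose a shape $\psi\sqsubseteq\phi$ in $\mathcal S_{\rm in}$ and a variable $w$ such that the current pattern contains $w{:}A$ (if $\psi=A$) or some $(w,u){:}\rho$ (if $\psi=\exists\rho.\top$). Then add

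- $w{:}B$, if $\phi=B$;
- $(w,w'){:}\sigma$ and $w'{:}B$ with a new variable $w'$, if $\phi=\exists\sigma.B$;
- $v{:}B$ for an atom $(w,v){:}\sigma$ already present, if $\phi=\forall\sigma.B$.

Fix an extension $Q^+$ of each component $Q$ of $P$. In [1], the choice is made by bounds on degree and diameter. Our results hold for any choice.

**Definition 8 (Exchange Axioms).**

- **(E1)** $p\sqsubseteq\dot p$, if $p$ occurs in $P$ and each of its atoms there is $(x,y){:}p$ with distinct variables that occur in no other atom of $P$.
- **(E2)** $C_u\sqsubseteq V_x$, if there are components $Q_1,Q_2$ and a substitution $h$ on $\operatorname{var}(Q_1)$ such that $h(Q_1)\subseteq Q_2^+$, $x\in\operatorname{var}(Q_1)$, and $u=h(x)$ occurs in $Q_2$.
- **(E3)** $N_x\sqsubseteq V_x$, if $x$ lies on no cycle of the multigraph of $P$.

Let $\Sigma$ consist of $\mathcal S_{\rm in}$, the axioms $\{a\}\sqcap\{b\}\equiv\bot$ for distinct individual names of $q$, and all projection and exchange axioms. The *corrected algorithm* answers YES exactly when $\Sigma\models\ddot s$.

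**Theorem 2.** *The corrected algorithm is sound: if $\Sigma\models\ddot s$, then the output of $q$ on every graph valid for $\mathcal S_{\rm in}$ is valid for $s$. This remains true if the constraints in $s$ and $\mathcal S_{\rm in}$ are arbitrary $\mathcal{ALCHOI}$ concepts, provided that extensions use only Simple SHACL shapes.*

**Corollary 1.** *Deciding whether the corrected algorithm answers YES is NP-hard.*

### 5.3 Comparison with the Printed Axioms

The last union in [1, Definition 16] ranges over $P$. We read this as a misprint for $H$, as in [1, Example 5]. Apart from that, $\Sigma$ differs from the axioms of [1, Algorithm 2] in two places. In both, the printed version leads to wrong answers.

First, for a fixed term $v$, the printed version equates $\exists\ddot\rho.C_v$ with the union of the $C_u$ for which $(u,v){:}\rho\in H$, and likewise for $P$ and $\dot\rho$. This overlooks that different terms can take the same value. Axiom (P3) keeps the inclusion $\sqsupseteq$ and replaces $\sqsubseteq$ by the case $D=C_v$.

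**Example 2.** Take no input shapes and the query

$$\{x{:}A,\ y{:}B,\ (x,y){:}p,\ (y,x){:}p\}\gets\{(x,y){:}p\}.$$

The printed axioms include $\exists\ddot p.V_y\equiv V_x$, $\ddot A\equiv V_x$ and $\ddot B\equiv V_y$. Hence the printed algorithm accepts $B\sqsubseteq\forall p^-.A$. On the input $\{(a,b){:}p,\ (b,c){:}p\}$, however, the output contains $b{:}B$ and $(c,b){:}p$ but not $c{:}A$.

Second, the printed version includes $N_x\sqsubseteq V_x$ when the graph that joins *atoms* sharing a variable is acyclic. That test does not detect loops or parallel atoms. Axiom (E3) uses the multigraph instead.

**Example 3.** Take no input shapes and the query

$$\{y{:}A,\ x{:}B\}\gets\{(x,x){:}p,\ (a,a){:}p,\ (a,y){:}p,\ (y,a){:}p\}.$$

Only the last two atoms share a variable, so the printed test succeeds. The substitution $x\mapsto a$ yields $\{a\}\sqsubseteq V_x$. The printed axioms therefore give

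$$V_y\sqsubseteq\exists p.\{a\}\sqcap\exists p^-.\{a\}\sqsubseteq\exists p.V_x\sqcap\exists p^-.V_x\sqsubseteq V_x,$$

and $A\sqsubseteq B$ is accepted. On the input $\{(a,a){:}p,\ (a,b){:}p,\ (b,a){:}p\}$, the output contains $b{:}A$ but not $b{:}B$.

## 6 Related Work

The problem, the hardness statement and the algorithm are due to Seifer et al. [1], whose arguments are the only earlier ones we know for these claims. We keep their idea of labelling variables from two components of a pattern and asking for an inclusion between the labels. The interpretation in our soundness proof is that of their extended graph, written in terms of matches. That single proof takes the place of their Lemma 1, Propositions 3–8 and Corollary 1. The same authors later extended the method to property graphs [4].

The techniques we use are classical. Proving containment of conjunctive queries by a homomorphism, and refuting it on a frozen pattern, goes back to Chandra and Merlin [5]. Encoding colourings as homomorphisms to a triangle is standard, and graph homomorphism also underlies the hardness of RDF entailment [6] from which [1] starts. Extensions are chase sequences [7]. The gluing argument for (E3) is the one behind semijoin evaluation of acyclic queries [8].

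Boneva et al. [9] relate type checking of graph transformations to query containment and prove it EXPTIME-complete, for other query and schema languages. They also define acyclicity through the multigraph of a query.

## 7 Concluding Remarks

The NP-hardness of IsOutputShape follows from one substitution and one fixed graph. Soundness of the corrected algorithm follows by projecting matches and exchanging parts of them.

*Limitations.* (1) Like the theorem it reproves, Theorem 1 is only a lower bound. (2) Theorem 2 concerns the corrected axioms and does not assert completeness. (3) The counterexamples concern the definitions printed in [1]. We make no claim about the accompanying implementation or the encoding in [4].

## A Proofs

### A.1 Proof for Theorem 1

The query $q_F$ is computable in polynomial time. The graphs $\{0{:}A,\,0{:}B\}$ and $\{0{:}A\}$ show that $A\sqsubseteq B$ is relevant for it.

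Suppose that $F$ has a 3-colouring $\chi$. Let $h$ send $z$ to $y$ and each vertex $v$ of $F$ to $y_{\chi(v)}$, and let it fix $y,y_1,y_2,y_3$. Then $h$ maps the pattern of $q_F$ into itself. If an output contains $a{:}A$, then $a=\mu(y)$ for some match $\mu$. Now $\mu\circ h$ is also a match, and it sends $z$ to $a$, so the output contains $a{:}B$. Thus every output satisfies $A\sqsubseteq B$.

Conversely, suppose that the output on $G^*$ satisfies $A\sqsubseteq B$. Sending $y$ to $0$, each $y_i$ to $i$, and all other variables to $4$ is a match. So the output contains $0{:}A$, and hence $0{:}B$. Some match $\mu$ therefore has $\mu(z)=0$. The $r$-successors of $0$ are $1,2,3$, so $\mu$ sends every vertex of $F$ into $\{1,2,3\}$. None of these three nodes has a $p$-loop, so adjacent vertices receive different values. Thus $\mu$ is a 3-colouring of $F$. ∎

### A.2 Proof for Theorem 2

Let $G$ be valid for $\mathcal S_{\rm in}$, and let $M$ be the set of matches in $G$. If $M$ is empty, then the output is empty. The target of $s$ then has no instances, and $s$ holds.

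Assume from now on that $M\neq\emptyset$. For terms $u,v$ of $q$, put

$$M[u]=\{\mu(u)\mid\mu\in M\},\qquad M[u,v]=\{(\mu(u),\mu(v))\mid\mu\in M\}.$$

Expand $\mathcal I_G$ to an interpretation $\mathcal J$ of the new names by

$$V_x^{\mathcal J}=M[x],\qquad \dot A^{\mathcal J}=\bigcup_{u:A\in P}M[u],\qquad \dot\rho^{\mathcal J}=\bigcup_{(u,v):\rho\in P}M[u,v],\tag{1}$$

and by the same formulas with $H$ for $\ddot A$ and $\ddot\rho$. The formulas for $p$ and $p^-$ agree by our convention on inverse atoms. Since $M\ne\emptyset$, we have $C_u^{\mathcal J}=M[u]$ for individual names as well as variables.

The double-dotted names describe exactly the output, so $\mathcal J\models\ddot s$ means that the output is valid for $s$. It therefore suffices to show $\mathcal J\models\Sigma$. The input shapes and the axioms $\{a\}\sqcap\{b\}\equiv\bot$ already hold in $\mathcal I_G$.

**Projection axioms.** The sets $M[u]$ and $M[v]$ are the two projections of $M[u,v]$. By the definition of a match, $M[u]\subseteq A^{\mathcal J}$ for $u{:}A\in P$, and $M[u,v]\subseteq\rho^{\mathcal J}$ for $(u,v){:}\rho\in P$. Together with (1), these facts give (P1), (P2) and the first axiom of (P3).

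In the equivalence of (P3), the inclusion $\sqsupseteq$ is a tautology. The inclusion $\sqsubseteq$ holds because each pair in $\dot\rho^{\mathcal J}$ lies in $M[u,v]\subseteq C_u^{\mathcal J}\times C_v^{\mathcal J}$ for some $(u,v){:}\rho\in P$. The same applies to $H$ and $\ddot\rho$.

In each axiom of (P4), the left-hand role equals $M[x,y]$ by (1), and the right-hand role contains $M[x,y]$.

**Axiom (E1).** Let $(a,b){:}p\in G$, and choose an atom $(x,y){:}p\in P$. Take any match and change its values at $x,y$ to $a,b$. No other atom is affected, so the result is a match. Hence $(a,b)\in\dot p^{\mathcal J}$.

**Axiom (E2).** Let $\mu\in M$. We extend $\mu$ along the steps that build $Q_2^+$, keeping the image of the current pattern inside $G$. At each step, the image of $w$ satisfies $\psi$, and therefore $\phi$. If $\phi$ is existential, we send $w'$ to a witness. Otherwise the added atom is already mapped into $G$. This gives an extension $\mu^+$ of $\mu$ with $\mu^+(Q_2^+)\subseteq G$.

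Let $\nu$ equal $\mu^+\circ h$ on $\operatorname{var}(Q_1)$ and $\mu$ elsewhere. Then $\nu(Q_1)\subseteq G$, and no atom of $P\setminus Q_1$ contains a variable of $Q_1$. So $\nu$ is a match, and $\mu(u)=\nu(x)\in M[x]$.

**Axiom (E3).** Let $a\in N_x^{\mathcal J}$, and write the edges at $x$ in the multigraph as $(x,x_i){:}\rho_i$ for $1\le i\le k$. By the definition of $N_x$, there are matches $\mu_i$ with $(a,\mu_i(x_i)){:}\rho_i\in G$. Since $x$ lies on no cycle, each $x_i$ differs from $x$, and deleting $x$ leaves the $x_i$ in pairwise different connected components $X_i$ of the multigraph.

Let $\nu$ send $x$ to $a$, agree with $\mu_i$ on $X_i$, and agree with one fixed match on all remaining variables. On each atom without $x$, the map $\nu$ agrees with a single match. The edges at $x$ are mapped into $G$ by the choice of the $\mu_i$. Every other atom containing $x$ is $x{:}A$ or $(x,b){:}\rho$ with $b\in\mathbf I$, and is mapped into $G$ because $a\in N_x^{\mathcal J}$. So $\nu$ is a match, and $a\in M[x]$. ∎

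### A.3 Proof for Corollary 1

Consider the instance $(\emptyset,q_F,A\sqsubseteq B)$. The components of its pattern are the two cones. If $F$ is 3-colourable, the substitution $h$ from Section A.1 maps $\operatorname{cone}(F,z)$ into $\operatorname{cone}(K_3,y)$ with $h(z)=y$. Then (P1) and (E2) give $\ddot A\equiv V_y\sqsubseteq V_z\equiv\ddot B$, so the answer is YES. Conversely, if the answer is YES, then the instance is positive by Theorem 2, and $F$ is 3-colourable by Theorem 1. ∎
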